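# A Sharp Distortion Threshold for Gradient Confusion under Black-Box Score-Based Query Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time defenses against score-based attacks perturb the returned scores within a distortion budget $\xi$. Recent defenses use deterministic perturbations, on the ground that a bias cannot be averaged away. We determine how much distortion is needed to hide the gradient from all adaptive attacks. Let the margin be 1-Lipschitz and 1-smooth on $\mathbb R^d$, and let the input be a typical point of a confidence region with volume radius at most $\rho$. For defenses that keep no record of past queries, the threshold for hiding the gradient to accuracy $\epsilon$ is
$$\frac{\epsilon^4}{\rho}+\frac{\epsilon^2}{\sqrt d},$$
up to constants and a factor $\sqrt{\log d}$ in the second term. Below the threshold, a random search that we call the **Drift Attack** recovers the gradient of every such model through every such defense with $\tilde O(d/\epsilon^2+d^2\xi^2/\epsilon^4)$ queries. For $\xi\ge\epsilon/\sqrt d$, independent Gaussian noise already forces this cost in the worst case, up to a logarithm. Above the threshold, a label-preserving defense makes some models exponentially hard. The first term of the threshold is independent of the dimension, whereas earlier guarantees under bounded adversarial error need the error to vanish as $d$ grows. Finally, we give a defense with memory that stops local attacks at any constant distortion.

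## 1 Introduction

A classifier that returns confidence scores also reveals its gradients. Score-based attacks read them off by finite differences or random search (Ilyas et al., 2018; Guo et al., 2019; Andriushchenko et al., 2020). The cheapest response is a wrapper that changes the scores slightly and leaves the model alone.

Early wrappers added noise (Qin et al., 2021), which an attacker can remove by averaging. Javeri et al. (2026) ask instead which gradient a model ought to reveal. Their Gradient Confusion Defense (GCD) returns a deterministic score that is close to the true one in value and misaligned with it in gradient. Their analysis gives a convergence bound for one gradient estimator and a one-step error bound for one search rule. It leaves open whether any such wrapper withstands an attacker who is free to choose the algorithm.

Optimization theory seems to favor the defender. An error of size $\xi$ can bias a gradient estimate at radius $\mu$ by $\xi\sqrt d/\mu$, and lower bounds show that errors which vanish with the dimension can defeat every polynomial-query method (Risteski and Li, 2016). However, those errors are built around the point where the algorithm starts. A wrapper such as GCD does not know that point, and must use one response function for all inputs. We show that this restriction changes the answer.

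Our contributions are the following.

- We give an attack that recovers the gradient through **every stateless wrapper at a dimension-free distortion**. It works for every smooth model, at all but an exponentially small fraction of each confidence region of bounded volume radius (Theorem 4.3). For other input distributions, it achieves at least the slope of the margin along the gradient of the log-density (Theorem 4.4).
- We prove **matching lower bounds** for the distortion threshold and the query cost (Theorem 5.1). Below the threshold, and for $\xi\ge\epsilon/\sqrt d$, no stateless wrapper improves on Gaussian noise by more than a logarithm in the minimax sense.
- We construct a label-preserving wrapper **with memory** that forces exponentially many local queries at any constant distortion (Theorem 5.2).

## 2 Related Works

**Black-box defenses.** Randomized wrappers perturb inputs (Qin et al., 2021) or rescale logits (Dashtbani et al., 2026). Deterministic wrappers include AAA (Chen et al., 2022), the Dashed Line Defense (Fu et al., 2026) and GCD. The theoretical guarantees given for these defenses concern specified attack procedures. Stateful defenses usually try to detect similar queries (Chen et al., 2020). Ours follows the lazy-update mechanisms of private data analysis (Roth and Roughgarden, 2010; Hardt and Rothblum, 2010), with the transcript counting used by Blum and Hardt (2015).

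**Zero-order methods under bounded error.** Berahas et al. (2022) compare the standard gradient estimators under bounded error, and all their bounds deteriorate with $d$. Singer and Vondrák (2015), Risteski and Li (2016) and Jin et al. (2018) prove that the tolerable error must decay with the dimension. Loginov et al. (2026) give nearly sharp levels for highly smooth objectives, which also decay with $d$. The term $\epsilon^2/\sqrt d$ in our threshold is the familiar one from this literature. To our knowledge, the term $\epsilon^4/\rho$ is new in both directions. Our lower bounds adapt the masking argument of these works and the coordinate-flipping argument of Shamir (2013) to a random input.

**Smoothing and volume arguments.** Spherical gradient estimates appear in Flaxman et al. (2005). Polyak and Tsybakov (1990) randomize the probe length to exploit higher smoothness, while we randomize it to control a divergence. Our change-of-variables identity is a discrete relative of the equality of Jarzynski (1997). Passing from a Laplacian bound to a volume bound is also the idea behind the ABP proof of the isoperimetric inequality (Cabré, 2015).

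## 3 Preliminaries

Let $d\ge3$, and let $f:\mathbb R^d\to\mathbb R$ be the margin of a fixed class, so that the class is predicted where $f>0$. Norms are Euclidean, and $B(x,r)$ denotes a ball. The letters $c,C$ and the notation $O(\cdot)$ refer to positive absolute constants.

**Wrappers.** A *stateless wrapper* answers a query $x$ with a fresh sample $\tilde f(x)$ from a distribution that depends measurably on $x$ and does not depend on earlier queries. It may use all of $f$ and unlimited computation. It has *distortion* $\xi$ if
$$\mathbb E\exp\big((\tilde f(x)-f(x))^2/\xi^2\big)\le e\qquad\text{for all }x.$$
This includes every deterministic $\tilde f$ with $|\tilde f-f|\le\xi$, continuous or not. In particular, it includes any change of the probability vector by at most $\xi$ in $\ell_1$, which is the constraint in GCD. It also includes added $\mathcal N(0,\xi^2/4)$ noise. If the wrapper has a secret key, our attack guarantees hold for each value of the key.

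**Confidence regions.** The confidence region at level $m$ is $K_m=\{x:f(x)\ge m\}$. It has *volume radius at most $\rho$* if $\operatorname{vol}K_m\le\operatorname{vol}B(0,\rho)$. It need not be convex or connected, and the attacker is not told where it lies.

**Gradient recovery.** Given an input $x_0$, the attacker seeks $v$ with $\|v-\nabla f(x_0)\|\le\epsilon$. If $f$ is 1-smooth and $v\neq0$, then for every perturbation budget $R$,
$$f\big(x_0-Rv/\|v\|\big)\le\min_{B(x_0,R)}f+2\epsilon R+R^2.$$
Up to the term $2\epsilon R$, this is the guarantee of a white-box gradient step.

## 4 The Drift Attack

The attack takes many very short steps and reports their average velocity. Given $\epsilon\in(0,1]$, $\rho\ge1$ and $\xi>0$, set
$$\mu=\frac{\epsilon}{C_0},\qquad \tau=\frac{\mu^2}{\rho},\qquad A=C_1\sqrt{\log\frac d\mu}\,\Big(\xi+\frac{\mu}{\sqrt d}\Big),$$
$$T=\Big\lceil\frac{d^2A^2}{\mu^4}\Big\rceil,\qquad h=\frac\tau T,\qquad \eta=\frac{hAd}{3\mu},$$
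where $C_0,C_1$ are large absolute constants. For $t=0,\dots,T-1$:

1. Draw $u$ uniformly from the unit sphere and $r$ uniformly from $[\mu,2\mu]$.
2. Query $Y=\tilde f(x_t+ru)-\tilde f(x_t-ru)$, and let $Z$ be $Y/A$ clipped to $[-1,1]$.
3. With probability $(1+Z)/2$, set $x_{t+1}=x_t-\eta u$. Otherwise set $x_{t+1}=x_t+\eta u$.

The output is $v=(x_0-x_T)/\tau$. Each iteration uses two queries and $O(d)$ arithmetic operations.

### 4.1 Theoretical Analysis

We use the regularity assumptions of Javeri et al. (2026), imposed on $f$ alone.

**Assumption 4.1.** $f$ is 1-Lipschitz.

**Assumption 4.2.** $\nabla f$ is 1-Lipschitz.

Define
$$\xi^*=\frac{\epsilon^4}{\rho}+\frac{\epsilon^2}{\sqrt d}.$$
For general constants $L_0$ and $L_1$, rescaling turns this into $\epsilon^4/(L_0L_1^2\rho)+\epsilon^2/(L_1\sqrt d)$, with $\epsilon\le L_0$ and $\rho\ge L_0/L_1$.

#### 4.1.1 Typical Inputs of a Confidence Region

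**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold, and let $\tilde f$ be any stateless wrapper of distortion $\xi\le c\,\xi^*$. The Drift Attack makes*
$$O\Big(\Big(\frac d{\epsilon^2}+\frac{d^2\xi^2}{\epsilon^4}\Big)\log\frac d\epsilon\Big)$$
*queries, and there is a set $E\subset\mathbb R^d$ with the following properties.*

*(a) For each $x_0\notin E$, with probability at least $0.9$, all queries lie in $B(x_0,\epsilon)$ and $\|v-\nabla f(x_0)\|\le\epsilon$.*

*(b) Every confidence region of volume radius at most $\rho$ satisfies*
$$\operatorname{vol}(E\cap K_m)\le0.01\,e^{-cd\epsilon^4/\rho^2}\operatorname{vol}K_m.$$

The proof is in Appendix B and has three steps. First, the wrapper's contribution to the drift is the gradient of a function bounded by $\xi$. It can therefore stay large only by working against the true gradient. Second, the average over $r$ makes the divergence of that contribution telescope, so the wrapper has little effect on how the walk changes volume. Third, we follow the attack by an imaginary return trip along the true gradient. If the attack was confused, the round trip raises $f$ while nearly preserving volume. This cannot happen on much of $K_m$, because higher confidence regions are exponentially smaller.

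**Implications of Theorem 4.3.** For fixed $\epsilon$ and $\rho$, the tolerated distortion is a constant. At that distortion, no stateless wrapper can promise gradient confusion at all inputs of a model that has such a region, or even at most inputs of the region. The conclusion also holds for 99% of inputs under any distribution whose density is at most $e^{cd\epsilon^4/\rho^2}$ times the uniform density on $K_m$.

#### 4.1.2 General Input Distributions

A wrapper that knows the data distribution could try to place the data inside $E$. The next result limits what it gains.

**Theorem 4.4.** *In the setting of Theorem 4.3, draw $x_0$ from a positive $C^2$ density $\nu$ with $\nabla^2\log\nu\succeq-dI$. Put $z=(\rho/d)\nabla\log\nu(x_0)$. With probability at least $0.9$,*
$$\langle v,\nabla f(x_0)\rangle\ge\|v\|^2-\epsilon\qquad\text{and}\qquad\langle v,z\rangle\ge\langle\nabla f(x_0),z\rangle-\epsilon(1+\|z\|).$$

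**Implications of Theorem 4.4.** The attack does not know $\nu$. The hypothesis holds for any distribution convolved with $\mathcal N(0,\rho^2I/d)$. Let $\gamma=\langle\nabla f(x_0),z/\|z\|\rangle$. If $\|z\|\ge1/2$ and $\gamma\ge\sqrt\epsilon$, the second inequality gives $\|v\|\ge\gamma-3\epsilon$. The first then gives
$$\langle v/\|v\|,\nabla f(x_0)\rangle\ge\gamma-O(\sqrt\epsilon).$$
Negative $\gamma$ is handled by running the attack on $-\tilde f$. Thus the slope of the margin along $\nabla\log\nu$ stays available to the attacker. Proposition 5.3 shows that for spherical Gaussian data a wrapper can deny any larger slope.

## 5 Optimal Defenses

### 5.1 Stateless Wrappers

**Theorem 5.1.** *Let $d\ge C$, $\epsilon\le c$, $\rho\ge2$ and $Q\ge2$. There is a distribution over models that satisfy Assumptions 4.1 and 4.2 and have $K_1\subset B(0,\rho)$, with the following property. Draw a model, and then draw $x_0$ uniformly from $K_1$. Consider any attack that makes $Q$ queries anywhere in $\mathbb R^d$ and outputs $v$.*

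*(a) If $\xi\ge C\big(\epsilon^4/\rho+\epsilon^2\sqrt{(\log Q)/d}\big)$, a deterministic, label-preserving, stateless wrapper of distortion $\xi$ forces $\|v-\nabla f(x_0)\|>\epsilon$ with probability at least $0.9$.*

*(b) If $Q\le c\,d^2\xi^2/\epsilon^4$, adding independent $\mathcal N(0,\xi^2/4)$ noise forces $\|v-\nabla f(x_0)\|>\epsilon$ with probability at least $0.2$.*

**Implications of Theorem 5.1.** On a uniform input, the Drift Attack fails with probability at most $0.11$. For fixed $\epsilon$ and $\rho$ and large $d$, the two theorems give the following worst-case costs.

| Distortion | Queries for gradient recovery | Wrapper giving the lower bound |
|---|---|---|
| $\epsilon/\sqrt d\le\xi\le c\epsilon^4/\rho$ | $\tilde\Theta(d^2\xi^2/\epsilon^4)$ | Gaussian noise |
| $\xi\ge C\epsilon^4/\rho$ | $\exp(\Omega(d\xi^2/\epsilon^4))$ | deterministic masking |

### 5.2 Wrappers with Memory

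Let $k(x,x')=1/(2-e^{-\|x-x'\|^2})$. The *lazy wrapper* maintains a predictor $P$, initially zero. On a query $x$, while $|P(x)-f(x)|>\xi$, it updates
$$P\leftarrow P+\tfrac\xi2\,\operatorname{sign}\big(f(x)-P(x)\big)\,k(x,\cdot).$$
It then returns $P(x)$ if this has the sign of $f(x)$, and returns $f(x)$ otherwise. It preserves labels, has distortion $\xi$, evaluates the model once per query, and is not told $x_0$.

Write $\mathcal S_rf(x)$ for the mean of $f$ on the sphere of radius $r$ about $x$. A uniformly random orthogonal matrix $U$ models an attacker with no prior knowledge of the model's orientation.

**Theorem 5.2.** *For all $\xi,\epsilon,D>0$ there are $c'>0$ and $d_0$ such that the following holds for $d\ge d_0$. Let $f$ be differentiable and 1-Lipschitz, with $f(x_0)\le D$ and $\mathcal S_rf(x_0)\ge2\xi$ for all $r\le D$. Protect $f_U(x)=f(x_0+U(x-x_0))$ by the lazy wrapper. Let an attack make at most $e^{c'd}$ queries in $B(x_0,D)$ and output a unit vector $v$. With probability at least $1-e^{-c'd}$, none of its queries is adversarial and $|\langle v,\nabla f_U(x_0)\rangle|\le\epsilon$.*

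The condition on $\mathcal S_rf$ says that random noise alone does not destroy the margin. The theorem applies to the Drift Attack, stopped if it tries to query outside the ball. So statelessness is essential in Theorem 4.3.

When the data are spherical about a known center, part of this protection needs no memory.

**Proposition 5.3.** *Let $f$ be differentiable and 1-Lipschitz, let $f_U=f\circ U$, and draw $x_0\sim\mathcal N(0,\rho^2I/d)$ independently. There is a stateless wrapper of distortion $\xi$ against which the unit output $v$ of any attack with $Q$ queries in $B(0,D)$ satisfies*
$$\langle v,\nabla f_U(x_0)\rangle\le\big|\langle x_0/\|x_0\|,\nabla f_U(x_0)\rangle\big|+\epsilon,$$
*except with probability $2Qe^{-cd\xi^2/D^2}+2e^{-cd\epsilon^2}$.*

The proofs for this section are in Appendix C.

## 6 Discussion and Conclusion

A deterministic bias survives averaging at one point. Below the threshold $\xi^*$, however, it cannot persist along the attack trajectories of most inputs at once. To change the polynomial cost of gradient recovery, a defense must exceed that threshold, specialize to an atypical set of inputs, or keep a record of its queries.

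Several limitations remain. Our attack guarantees concern one gradient of a smooth model, and they do not assert that an iterated attack finds a closest adversarial example. Theorem 4.3 needs a confidence region of finite volume, and it improves on the classical bound only when $\rho\ll\epsilon^2\sqrt d$. Theorem 5.1 is a worst-case statement over models, and Theorem 5.2 assumes local queries. The constants are not optimized, so we make no claim about GCD at the budgets used in its experiments.

## References

- Andriushchenko, M., Croce, F., Flammarion, N., Hein, M. (2020). Square Attack: a query-efficient black-box adversarial attack via random search. ECCV.
- Berahas, A. S., Cao, L., Choromanski, K., Scheinberg, K. (2022). A theoretical and empirical comparison of gradient approximations in derivative-free optimization. Found. Comput. Math.
- Blum, A., Hardt, M. (2015). The Ladder: a reliable leaderboard for machine learning competitions. ICML.
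- Cabré, X. (2015). Isoperimetric, Sobolev, and eigenvalue inequalities via the Alexandroff–Bakelman–Pucci method: a survey. arXiv:1507.04563.
- Chen, S., Carlini, N., Wagner, D. (2020). Stateful detection of black-box adversarial attacks. SPAI.
- Chen, S., Huang, Z., Tao, Q., Wu, Y., Xie, C., Huang, X. (2022). Adversarial attack on attackers: post-process to mitigate black-box score-based query attacks. NeurIPS.
- Dashtbani, H., Dousti Gandomani, M., Sadeghzadeh, A. (2026). Random logit scaling: defending deep neural networks against black-box score-based adversarial example attacks. arXiv:2607.14921.
- Flaxman, A., Kalai, A., McMahan, H. B. (2005). Online convex optimization in the bandit setting. SODA.
- Fu, Y., Guo, Z., Luo, J. (2026). Dashed Line Defense: plug-and-play defense against adaptive score-based query attacks. arXiv:2602.08679.
- Gardner, R. J. (2002). The Brunn–Minkowski inequality. Bull. Amer. Math. Soc.
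- Guo, C., Gardner, J., You, Y., Wilson, A. G., Weinberger, K. (2019). Simple black-box adversarial attacks. ICML.
- Hardt, M., Rothblum, G. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. FOCS.
- Ilyas, A., Engstrom, L., Athalye, A., Lin, J. (2018). Black-box adversarial attacks with limited queries and information. ICML.
- Jarzynski, C. (1997). Nonequilibrium equality for free energy differences. Phys. Rev. Lett.
- Javeri, A., Hezareh, J., Shahdaei, R., Sadeghzadeh, A. (2026). Mitigating black-box score-based query attacks via gradient confusion. arXiv:2610.17382.
- Jin, C., Liu, L. T., Ge, R., Jordan, M. I. (2018). On the local minima of the empirical risk. NeurIPS.
- Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* AMS.
- Loginov, T., Dvinskikh, D., Tupitsa, N., Osmanov, O., Dorn, Y., Gasnikov, A. (2026). Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.
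- Polyak, B. T., Tsybakov, A. B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. Probl. Inf. Transm.
- Qin, Z., Fan, Y., Zha, H., Wu, B. (2021). Random noise defense against query-based black-box attacks. NeurIPS.
- Risteski, A., Li, Y. (2016). Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS.
- Roth, A., Roughgarden, T. (2010). Interactive privacy via the median mechanism. STOC.
- Shamir, O. (2013). On the complexity of bandit and derivative-free stochastic convex optimization. COLT.
- Singer, Y., Vondrák, J. (2015). Information-theoretic lower bounds for convex optimization with erroneous oracles. NeurIPS.

## Appendix A: Notations

| Symbol | Meaning |
|---|---|
| $g=\mathbb E\tilde f-f$ | bias of the wrapper |
| $u,\ r$ | uniform unit direction; uniform radius in $[\mu,2\mu]$ |
| $\mathcal S_r\psi(x),\ \mathcal B_r\psi(x)$ | means of $\psi$ on the sphere and ball of radius $r$ about $x$ |
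| $\bar\psi$ | smoothed function $\int_\mu^{2\mu}\frac{2r}{3\mu^2}\mathcal B_r\psi\,dr$ |
| $\tau,\ h$ | total time; time per step |
| $\eta,\ T$ | step length; number of steps |

## Appendix B: Theoretical Analysis of the Drift Attack

We first study the smoothing, then a single step, and then the round trip.

### B.1 Preliminaries

We use three standard facts (Ledoux, 2001; Gardner, 2002).

- **Concentration.** If $\varphi$ is $L$-Lipschitz on the unit sphere, then $\mathbb P(|\varphi(u)-\mathbb E\varphi|>s)\le2e^{-cds^2/L^2}$.
- **Poincaré inequality.** For smooth $\varphi$, $\operatorname{Var}\varphi(u)\le\mathbb E\|\nabla\varphi(u)\|^2/(d-1)$.
- **Brunn–Minkowski inequality.** For nonempty closed $K$, $\operatorname{vol}(K+B(0,s))^{1/d}\ge(\operatorname{vol}K)^{1/d}+(\operatorname{vol}B(0,s))^{1/d}$.

No implicit constant below depends on $C_0$, which is chosen after them. We may thus assume that $\mu$ is small. Taking $c=1/(10C_0^4)$ in Theorem 4.3 ensures
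$$\xi\le\tfrac15\mu^2\max(\tau,d^{-1/2}).\tag{1}$$
The definitions of the parameters give
$$\tau\le\mu^2,\qquad T\ge d,\qquad T\eta^2\le\tau^2\mu^2,\qquad \frac{\eta d\xi}{\mu^2}\le\tau\mu,\qquad \eta\le h\mu\sqrt T.\tag{2}$$
They also give the stated query count. Jensen's inequality gives $|g|\le\xi$.

For locally bounded Borel $\psi$, the function $\bar\psi$ is $C^1$ and
$$\nabla\bar\psi(x)=\frac{2d}{3\mu}\,\mathbb E\,[u\,\psi(x+ru)].\tag{3}$$
For smooth $\psi$, this follows from the divergence theorem. Both $\bar\psi$ and the right side of (3) are convolutions of $\psi$ with bounded, compactly supported kernels. The general case therefore follows by mollification, with locally uniform convergence.

Since $\bar f$ averages translates of $f$, the field $\nabla\bar f$ is 1-Lipschitz. Using $\mathbb E\,uu^\top=I/d$ for the last bound, we also have
$$\|\nabla\bar f\|\le1,\qquad\|\nabla\bar f-\nabla f\|\le2\mu,\qquad|\bar g|\le\xi,\qquad\|\nabla\bar g\|\le\xi\sqrt d/\mu.\tag{4}$$

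### B.2 Auxiliary Lemmas

The gradient of $\bar g$ may grow with the dimension. In a random direction, however, its linearization error does not.

**Lemma B.1.** *Let $a(x)=\mathbb E\,\nabla\bar g(x+\eta u)$. Then $\|a(x)-\nabla\bar g(x)\|\le2\tau\mu$ and*
$$\mathbb E\,\big|\bar g(x+\eta u)-\bar g(x)-\eta\langle a(x),u\rangle\big|\le C\eta^2\xi/\mu^2.$$

*Proof.* By mollification, assume that $g$ is smooth. Differentiate (3) and split $\nabla g(x+ru)$ into its radial and tangential parts. Integration by parts on the sphere gives
$$\mathbb E[u(\nabla_S\varphi)^\top]=\mathbb E[\varphi(u)(d\,uu^\top-I)],$$
where $\nabla_S$ is the spherical gradient. Hence
$$\nabla^2\bar g(x)=\frac{2d}{3\mu^2}\Big(\mathbb E\big[uu^\top\big(g(x+2\mu u)-g(x+\mu u)\big)\big]+\int_\mu^{2\mu}\mathbb E_u\big[g(x+ru)(d\,uu^\top-I)\big]\frac{dr}r\Big).$$
The Frobenius norm and absolute trace of the first matrix are at most $2\xi$. The second matrix has trace zero. For symmetric $M$,
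$$\mathbb E(u^\top Mu)^2=\frac{(\operatorname{tr}M)^2+2\|M\|_F^2}{d(d+2)},$$
so $\mathbb E(d\,u^\top Mu-\operatorname{tr}M)^2\le2\|M\|_F^2$. By duality, the second matrix has Frobenius norm at most $\sqrt2(\log2)\xi\le\xi$. Therefore, everywhere,
$$\|\nabla^2\bar g\|_F\le H\quad\text{and}\quad|\Delta\bar g|\le H,\qquad\text{where }H=2d\xi/\mu^2.$$
The first claim follows because $\eta H\le2\tau\mu$.

Let $\zeta(u)$ be the expression inside the absolute value. Since $\partial_r\mathcal S_r\bar g=(r/d)\mathcal B_r\Delta\bar g$, we have $|\mathbb E\zeta|\le\eta^2H/(2d)$. Applying the Poincaré inequality to $\zeta$, and then to each coordinate of $\nabla\bar g(x+\eta u)$, gives
$$\operatorname{Var}\zeta\le\frac{\eta^2}{d-1}\,\mathbb E\|\nabla\bar g(x+\eta u)-a(x)\|^2\le\frac{\eta^4H^2}{(d-1)^2}.$$
Thus $\mathbb E|\zeta|\le C\eta^2H/d$. ∎

The next lemma is where statelessness enters. Define
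$$\kappa(y)=\frac1{3\mu^2\eta}\int_{-\eta}^{\eta}\big(\mathcal S_{2\mu+s}f-\mathcal S_{\mu+s}f\big)(y)\,ds.$$
Assumption 4.2 gives $|\mathcal S_rf-f|\le r^2/2$ and $\|\nabla\mathcal S_rf-\nabla\mathcal S_{r'}f\|\le|r-r'|$. Hence $|\kappa|\le C$, and $\kappa$ is $(1/\mu)$-Lipschitz.

**Lemma B.2.** *Let $x'$ be the result of one step from $x$.*

*(a) The direction $(x'-x)/\eta$ has density at most $2$ with respect to the uniform law, and second moment matrix $I/d$. Moreover,*
$$\mathbb E[x'-x]=-h\big(\nabla\bar f(x)+\nabla\bar g(x)+O(\mu^2)\big).$$

*(b) There is a positive function $J$ such that $\int\mathbb E_x[\phi(x')/J(x')]\,dx=\int\phi$ for every Borel $\phi\ge0$, and*
$$\log J=hd\,\kappa+O\big(hd\,\xi/\mu^2+h^2d^2+1/T\big).$$

*Proof.* Let $\beta(x,u)=\mathbb E[Z\mid u]$ and $\beta_0(x,u)=\mathbb E[Y/A\mid u]$. Both are odd in $u$, so
$$\mathbb E_x\,\phi(x')=\mathbb E_u\big[(1+\beta(x,u))\,\phi(x-\eta u)\big].\tag{5}$$
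This gives the claims about the density and the second moment.

We next bound the effect of clipping. Fix $y$, and form $Y$ at the point $x=y+\theta u$ with $\theta\in\{0,\eta\}$. Then $Y$ is the sum of $f(y+ru)-f(y-ru)$, a term of size at most $2\eta\le2\mu/\sqrt d$, and two wrapper errors. For each $r$, the first summand is odd and $4\mu$-Lipschitz in $u$. By concentration, $Y$ is sub-Gaussian at scale $O(\xi+\mu/\sqrt d)$. Since $T\le CC_1^2(d/\mu)^3$, a large enough $C_1$ gives
$$\mathbb E_u\big|(\beta-\beta_0)(y+\theta u,u)\big|\le C(\mu/d)^{cC_1^2}\le\mu/T.\tag{6}$$

By (3), $\eta\,\mathbb E[u\beta_0(x,u)]=h(\nabla\bar f+\nabla\bar g)(x)$. By (6) and (2), clipping changes this by at most $\eta\mu/T\le h\mu^2$. This proves (a).

For (b), integrate (5) over $x$ and substitute $y=x-\eta u$. This gives
$$\int\mathbb E_x\,\phi(x')\,dx=\int\phi J,\qquad J(y)=1+\mathbb E_u\,\beta(y+\eta u,u).$$
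With $F=f+g$, the average over the radius telescopes:
$$\begin{aligned}\mathbb E_u\,\beta_0(y+\eta u,u)&=\frac1{A\mu}\int_\mu^{2\mu}\big(\mathcal S_{r+\eta}F-\mathcal S_{r-\eta}F\big)(y)\,dr\\&=\frac{hd}{3\mu^2\eta}\int_{-\eta}^{\eta}\big(\mathcal S_{2\mu+s}F-\mathcal S_{\mu+s}F\big)(y)\,ds\\&=hd\,\big(\kappa(y)+O(\xi/\mu^2)\big).\end{aligned}$$
Since $hd\le\mu^2$ and $\xi\le\mu^2$, inequality (6) gives $|J-1|\le1/2$. Taking logarithms, and replacing $\phi$ by $\phi/J$, proves (b). ∎

### B.3 Round-Trip Lemma

For the analysis only, continue the walk for $T$ more steps using exact values of $-f$. Lemma B.2 applies to these steps with $f,g,\kappa$ replaced by $-f,0,-\kappa$. Let $J_t$ be the function $J$ for the step that produces $x_t$, and put
$$y=x_{2T},\qquad W=\prod_{t=1}^{2T}J_t(x_t)^{-1}.$$
Iterating Lemma B.2(b) gives
$$\int\mathbb E_{x_0}[W\phi(y)]\,dx_0=\int\phi\qquad\text{for every Borel }\phi\ge0.\tag{7}$$
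Write $p=\nabla f(x_0)$ and $a_t=a(x_t)$. The confusion along the attack is measured by
$$\bar a=\frac1T\sum_{t<T}a_t,\qquad\delta^2=\frac1T\sum_{t<T}\|a_t\|^2.$$
Note that $\|\bar a\|\le\delta$.

**Lemma B.3.** *Suppose $d\tau^2\ge1$. For every $x_0$ there is an event $\mathcal G$ of probability at least $0.95$ on which $\delta\le2$, $\max_t\|x_t-x_0\|\le C\tau$, and*
$$v=p+\bar a+O(\mu),\qquad y-x_0=-\tau\bar a+O(\tau\mu),\tag{8}$$
$$-\langle\bar a,p\rangle=\delta^2+O(\mu\delta+\mu^2),\tag{9}$$
$$f(y)-f(x_0)=\tau\big(\delta^2+O(\mu\delta+\mu^2)\big),\tag{10}$$
$$|\log W|\le Cd\tau^2(1+\delta/\mu).\tag{11}$$

*Proof.* By (1), $\xi\le\tau\mu^2$. Also $1/d\le\tau^2\le\mu^2$.

**Step 1: the good event.** Let $M_t$ be the sum of the first $t$ increments of the walk, each centered at its conditional mean. For $t<T$, put
$$\zeta_t=\bar g(x_{t+1})-\bar g(x_t)-\langle a_t,x_{t+1}-x_t\rangle.$$
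Lemmas B.1 and B.2(a), together with (2) and (4), give
$$\mathbb E\|M_{2T}\|^2\le2T\eta^2\le2\tau^2\mu^2,\qquad\mathbb E\langle p,M_{2T}\rangle^2\le\frac{2T\eta^2}d\le2\tau^2\mu^4,$$
$$\mathbb E\Big(\sum_{t<T}\langle a_t,M_{t+1}-M_t\rangle\Big)^2\le\frac{T\eta^2}{d}\cdot\frac{\xi^2d}{\mu^2}\le\xi^2,\qquad\mathbb E\sum_{t<T}|\zeta_t|\le C\xi.$$
Let $\mathcal G$ be the event that
$$\max_t\|M_t\|\le C\tau\mu,\qquad|\langle p,M_{2T}\rangle|\le C\tau\mu^2,\qquad\Big|\sum_{t<T}\langle a_t,M_{t+1}-M_t\rangle\Big|+\sum_{t<T}|\zeta_t|\le C\xi.$$
For large $C$, the inequalities of Doob and Markov give $\mathbb P(\mathcal G)\ge0.95$. We work on $\mathcal G$ from now on.

**Step 2: the confusion opposes the gradient.** The conditional mean of an increment is $-h(\nabla\bar f(x_t)+a_t+O(\mu^2))$ for $t<T$, and $h(\nabla\bar f(x_t)+O(\mu^2))$ afterwards. Hence $\|x_t-x_0\|\le C\tau(1+\delta)$ for all $t$. We may therefore replace $\nabla\bar f(x_t)$ by $\bar p=\nabla\bar f(x_0)$, with error $O(\mu^2(1+\delta))$. Summing the increments of $\bar g$ gives
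$$\bar g(x_T)-\bar g(x_0)=-\tau\Big(\langle\bar a,\bar p\rangle+\delta^2+O\big(\mu^2\delta(1+\delta)\big)\Big)+O(\xi).$$
The left side is $O(\xi)=O(\tau\mu^2)$, so
$$\delta^2+\langle\bar a,\bar p\rangle=O\big(\mu^2(1+\delta)^2\big).$$
Since $|\langle\bar a,\bar p\rangle|\le\delta$ and $\mu$ is small, this forces $\delta\le2$. Using $\|\bar p-p\|\le2\mu$ now gives (9). Summing the first $T$ increments gives the formula for $v$ in (8).

**Step 3: the return trip.** For $0\le t\le T$, the terms in $\bar p$ cancel between times $t$ and $2T-t$. Thus
$$x_{2T-t}-x_t=-h\sum_{t\le j<T}a_j+O(\tau\mu^2)+M_{2T-t}-M_t.\tag{12}$$
The case $t=0$ completes (8). It also gives $\langle p,y-x_0\rangle=-\tau\langle p,\bar a\rangle+O(\tau\mu^2)$. The Taylor remainder of $f$ is $O(\tau^2)=O(\tau\mu^2)$, so (10) follows from (9).

**Step 4: the volume factors cancel.** By Lemma B.2(b),
$$\log W=hd\sum_{t=1}^T\big(\kappa(x_{2T+1-t})-\kappa(x_t)\big)+O\Big(\frac{\tau d\xi}{\mu^2}+\frac{\tau^2d^2}T+1\Big).$$
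The error term is $O(d\tau^2)$. By (12) and $\eta\le\tau\mu$, paired points are at distance at most $\tau(\delta+C\mu)$. Since $\kappa$ is $(1/\mu)$-Lipschitz, (11) follows. ∎

### B.4 Proof of Theorem 4.3

**Step 1: the case $d\tau^2\le25$.** By (1) and (4), $\|\nabla\bar g\|\le\mu$ everywhere. With probability at least $0.95$, the centered partial sums satisfy $\max_{t\le T}\|M_t\|\le C\tau\mu$. Lemma B.2(a) then gives $\|x_t-x_0\|\le C\tau$ and $v=p+O(\mu)$. We take $E=\emptyset$. In the next two steps, assume $d\tau^2>25$.

**Step 2: higher confidence regions are small.** Let $K_m$ have volume radius at most $\rho$. Assumption 4.1 gives $K_{m+s}+B(0,s)\subset K_m$. By the Brunn–Minkowski inequality,
$$\operatorname{vol}K_{m+s}\le e^{-ds/\rho}\operatorname{vol}K_m.$$
Put $\phi=\mathbf 1_{K_m}\exp\big(d(f-m)/(2\rho)\big)$. Then
$$\int\phi=\operatorname{vol}K_m+\int_0^\infty\frac d{2\rho}\,e^{ds/(2\rho)}\operatorname{vol}K_{m+s}\,ds\le2\operatorname{vol}K_m.$$

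**Step 3: confusion is rare.** Let $x_0\in K_m$, and suppose that $\mathcal G$ holds and $\delta\ge C_2\mu$, where $C_2$ is a large constant. By (10), $f(y)\ge m+\tau\delta^2/2$. Using $1/\rho=\tau/\mu^2$ and (11),
$$\log\big(W\phi(y)\big)\ge d\tau^2\Big(\frac{\delta^2}{4\mu^2}-C-C\frac\delta\mu\Big)\ge d\tau^2.$$
Identity (7) therefore gives
$$\int_{K_m}\mathbb P_{x_0}(\mathcal G,\ \delta\ge C_2\mu)\,dx_0\le2e^{-d\tau^2}\operatorname{vol}K_m.$$
Let $E$ be the set of $x_0\in\mathbb R^d$ at which this probability exceeds $0.05$. It does not depend on $m$. By Markov's inequality, its share of $K_m$ is at most
$$40e^{-d\tau^2}\le0.01\,e^{-d\tau^2/2}.$$
Since $\tau^2=\epsilon^4/(C_0^4\rho^2)$, this proves (b). For $x_0\notin E$, with probability at least $0.9$ the event $\mathcal G$ holds and $\delta<C_2\mu$. Then (8) gives $v=p+O(\mu)$.

**Step 4: conclusion.** In both cases the error is $O(\mu)$, and all queries lie within $2\mu+C\tau$ of $x_0$. Choosing $C_0$ large proves (a). ∎

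### B.5 Proof of Theorem 4.4

If $d\tau^2\le25$, both inequalities follow from $v=p+O(\mu)$. Assume $d\tau^2>25$. On $\mathcal G$, equations (8) and (9) give
$$\langle v,v-p\rangle=\langle p+\bar a,\bar a\rangle+O(\mu)=\|\bar a\|^2-\delta^2+O(\mu)\le C\mu.$$
For large $C_0$, this is the first inequality.

For the second, (7) with $\phi=\nu$ says that $\mathbb E[W\nu(y)/\nu(x_0)]=1$ when $x_0\sim\nu$. Except with probability $e^{-25}$, we therefore have
$$\log W+\log\nu(y)-\log\nu(x_0)\le d\tau^2.$$
The hypothesis on $\nu$ gives
$$\log\nu(y)-\log\nu(x_0)\ge\frac d\rho\langle z,y-x_0\rangle-\frac d2\|y-x_0\|^2.$$
On $\mathcal G$, we have $\|y-x_0\|\le C\tau$ and $|\log W|\le Cd\tau^2/\mu$. Hence
$$\langle z,y-x_0\rangle\le C\rho\tau^2/\mu=C\tau\mu.$$
By (8), $y-x_0=\tau(p-v+O(\mu))$. Thus $\langle z,p-v\rangle\le C\mu(1+\|z\|)$, which is the second inequality for large $C_0$. ∎

## Appendix C: Theoretical Analysis of the Defenses

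### C.1 The Hard Models

Let $\omega(r)=r$ for $r\ge1$ and $\omega(r)=(1+r^2)/2$ for $r\le1$. With $\rho_0=\rho/2$, put
$$f_0(x)=1+\tfrac12\big(\rho_0-\omega(\|x\|)\big).$$
Both $f_0$ and $\nabla f_0$ are $\frac12$-Lipschitz. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ below $1/4$ and $1$ above $1/2$. For a small constant $c_0\le1/8$, let $\lambda=30\epsilon/c_0$. For $\theta\in[0,2\pi)^d$, define
$$b_\theta(x)=\frac{c_0\lambda^2}d\sum_{i=1}^d\cos\Big(\frac{\sqrt d\,x_i}\lambda+\theta_i\Big),\qquad f_\theta=f_0+\chi(f_0)\,b_\theta.$$
Since $\epsilon\le c$, we may assume that $\lambda$ is small. Then $|b_\theta|$, $\|\nabla b_\theta\|$ and $\|\nabla^2b_\theta\|_{\rm op}$ are at most $c_0$. For small $c_0$, the model $f_\theta$ satisfies Assumptions 4.1 and 4.2. It has the same sign as $f_0$. Its region $K_1$ equals $\{f_0+b_\theta\ge1\}$ and lies in $B(0,\rho)$, and $f_\theta=f_0+b_\theta$ near that region.

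Draw $(\theta,x_0)$ uniformly from $\{(\theta,x):f_\theta(x)\ge1\}$. Given $\theta$, the input is then uniform in $K_1$. Let $\mathbb P_0$ denote the uniform law of $\theta$. For each fixed $x$ and $s>0$, Hoeffding's inequality gives
$$\mathbb P_0\big(\pm b_\theta(x)\ge s\big)\le e^{-ds^2/(2\lambda^4)}.\tag{13}$$
The next lemma bounds what the input reveals about $\theta$.

**Lemma C.1.** *Let $\Gamma=d\lambda^4/\rho_0^2$. For any jointly measurable family of events $\mathcal E_x$,*
$$\mathbb P(\theta\in\mathcal E_{x_0})\le0.02+10^4e^{32\Gamma}\sup_x\mathbb P_0(\mathcal E_x).$$

*Proof.* Let $q(x)=\mathbb P_0(f_\theta(x)\ge1)$. The density of $x_0$ is proportional to $q$. Given $x_0$, the law of $\theta$ has density at most $1/q(x_0)$ with respect to $\mathbb P_0$.

Let $V=\operatorname{vol}B(0,\rho_0)$. By symmetry, $q\ge1/2$ on this ball, so $\int q\ge V/2$. If $\|x\|=\rho_0e^{s/d}$ with $s>0$, then (13) gives $q(x)\le e^{-s^2/(8\Gamma)}$. Hence
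$$\int_{\|x\|>\rho_0}\sqrt q\le V\int_0^\infty e^{s-s^2/(16\Gamma)}\,ds\le Ve^{16\Gamma},$$
where we used $2s-s^2/(16\Gamma)\le16\Gamma$. For $q_0=10^{-4}e^{-32\Gamma}$, it follows that
$$\mathbb P\big(q(x_0)\le q_0\big)\le2\sqrt{q_0}\,e^{16\Gamma}=0.02.$$
Outside this event, the conditional density is at most $1/q_0$. ∎

Since $\lambda$ is small and $\rho_0\ge1$, we have $32\Gamma\le d/1000$.

### C.2 Proof of Theorem 5.1

Fix the attack's own randomness. Put $\varphi_i=\sqrt d\,x_{0,i}/\lambda+\theta_i$, so that
$$\partial_ib_\theta(x_0)=-\frac{30\epsilon}{\sqrt d}\sin\varphi_i.$$

**Part (a).** The wrapper returns $f_0(x)$ if $|f_\theta(x)-f_0(x)|\le\xi$, and returns $f_\theta(x)$ otherwise. It is deterministic and stateless, and it preserves labels.

Consider the run in which every answer is taken from $f_0$. Its queries and output depend only on $x_0$. The real run coincides with it unless one of these queries has $|b_\theta|>\xi$. For fixed $x_0$, that event has $\mathbb P_0$-probability at most $2Qe^{-d\xi^2/(2\lambda^4)}$.

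Suppose the output of this run is within $\epsilon$ of $\nabla f_0(x_0)+\nabla b_\theta(x_0)$. Then $\sum_i(\sin\varphi_i-w_i)^2\le d/900$ for a vector $w$ determined by $x_0$. So at least $3d/4$ coordinates satisfy $|\sin\varphi_i-w_i|\le1/5$. Under $\mathbb P_0$, these events are independent, and each has probability at most $\arccos(0.6)/\pi<1/2$. By Hoeffding's inequality, the probability that so many occur is at most $e^{-d/8}$.

Lemma C.1 now bounds the success probability by
$$0.02+10^4e^{32\Gamma}\Big(2Qe^{-d\xi^2/(2\lambda^4)}+e^{-d/8}\Big).$$
This is at most $0.1$ when $d\ge C$ and $\xi^2\ge C(\lambda^8/\rho^2+\lambda^4(\log Q)/d)$. Since $\lambda=O(\epsilon)$, the hypothesis implies this condition.

**Part (b).** Given $x_0$, the conditioning on $\theta$ involves only $\sum_i\cos\varphi_i$. The conditional law is therefore invariant under each reflection $\varphi_i\mapsto-\varphi_i$. This reflection reverses $\partial_ib_\theta(x_0)$ and changes $f_\theta$ by at most $2\lambda^2/d$ at every point. By the chain rule, the KL divergence between the two transcript laws is at most
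$$\frac{8Q\lambda^4}{d^2\xi^2}\le\frac1{50}.$$
By Pinsker's inequality, their total variation distance is at most $0.1$.

Call coordinate $i$ *wrong* if $(v-\nabla f_0(x_0))_i\,\partial_ib_\theta(x_0)\le0$. Each coordinate is wrong with probability at least $0.45$. Hence at least $d/4$ coordinates are wrong with probability at least $(0.45-0.25)/0.75>0.26$.

Under $\mathbb P_0$, each event $|\sin\varphi_i|\le1/10$ has probability below $0.064$. More than $d/8$ of them occur with $\mathbb P_0$-probability at most $e^{-d/200}$. By Lemma C.1, this has actual probability at most $0.03$. So with probability at least $0.2$, at least $d/8$ wrong coordinates have $|\sin\varphi_i|>1/10$. In that case,
$$\|v-\nabla f_\theta(x_0)\|^2\ge\frac d8\cdot\frac{900\epsilon^2}{100\,d}>\epsilon^2.\qquad∎$$

### C.3 Proof of Theorem 5.2

**Step 1: a predictor of bounded norm.** We have
$$k(x,x')=\sum_{j\ge0}2^{-j-1}e^{-j\|x-x'\|^2}.$$
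So $k$ is a positive definite kernel with $k(x,x)=1$. In its reproducing kernel Hilbert space, the function $e^{-j\|\cdot-x_0\|^2}$ has norm at most $2^{(j+1)/2}$.

The profile $r\mapsto\mathcal S_rf(x_0)$ is 1-Lipschitz and bounded by $2D$ on $[0,D]$. Such profiles form a totally bounded set in the uniform norm, and polynomials in $e^{-r^2}$ are dense in $C[0,D]$. A finite list of these polynomials, depending only on $\xi$ and $D$, therefore approximates every profile within $\xi/4$. Hence there is a function $P^*$ with
$$\|P^*\|_k\le L(\xi,D),\qquad\big|P^*(x)-\mathcal S_{\|x-x_0\|}f(x_0)\big|\le\xi/4\quad\text{on }B(x_0,D).$$

**Step 2: few updates.** Call $x\in B(x_0,D)$ *typical* if $|f_U(x)-\mathcal S_{\|x-x_0\|}f(x_0)|\le\xi/4$. At a typical point, $f_U(x)\ge7\xi/4$. The point is thus not adversarial, and the wrapper returns $P(x)$.

A typical point also has $|P^*(x)-f_U(x)|\le\xi/2$. An update there with sign $\sigma$ therefore satisfies $\sigma(P^*-P)(x)\ge\xi/2$. It changes $\|P^*-P\|_k^2$ by
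$$-\xi\sigma(P^*-P)(x)+\xi^2/4\le-\xi^2/4.$$
So while all queries are typical, there are at most $N=\lceil4L^2/\xi^2\rceil$ updates.

**Step 3: counting transcripts.** Fix the attack's randomness, and let $Q$ be its query budget. A list of at most $N$ pairs (query index, update sign) determines a simulated run, in which every answer is the current value of $P$. This run does not depend on $U$, and there are at most $(2Q+1)^N$ lists.

By concentration, a fixed point is atypical with probability at most $2e^{-cd\xi^2/D^2}$. A fixed unit vector $v$ has $|\langle v,U^\top\nabla f(x_0)\rangle|>\epsilon$ with probability at most $2e^{-cd\epsilon^2}$. So, except with probability
$$(2Q+1)^N\big(2Qe^{-cd\xi^2/D^2}+2e^{-cd\epsilon^2}\big),$$
every simulated run has only typical queries and an output with the claimed property.

On this event, suppose that the first $i-1$ real queries are typical. By Step 2, their updates form one of our lists. The $i$-th real query then belongs to a simulated run and is typical too. By induction, the whole real run is a simulated run. Since $N$ does not depend on $d$, the displayed probability is at most $e^{-c'd}$ when $Q\le e^{c'd}$, $c'$ is small and $d$ is large. ∎

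### C.4 Proof of Proposition 5.3

The wrapper returns $\mathcal S_{\|x\|}f(0)$ if this is within $\xi$ of $f_U(x)$, and returns $f_U(x)$ otherwise. Fix $x_0$ and the attack's randomness. The run that always receives the spherical mean does not depend on $U$. By concentration, it coincides with the real run except with probability $2Qe^{-cd\xi^2/D^2}$.

Write its output as $\alpha x_0/\|x_0\|+v^\perp$, with $|\alpha|\le1$ and $v^\perp\perp x_0$. Given $Ux_0$, the vector $Uv^\perp$ is uniform on a sphere of radius at most $1$ in a subspace of dimension $d-1$. Hence
$$\langle v^\perp,\nabla f_U(x_0)\rangle=\langle Uv^\perp,\nabla f(Ux_0)\rangle\le\epsilon,$$
except with probability $2e^{-cd\epsilon^2}$. The radial part of the output contributes at most the first term of the claimed bound. ∎
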